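\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label=(\roman*)}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Inclusions between Four Classes of Nonlinear Scalarizing Functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bouza, Quintana and Tammer showed that the scalarizing functionals of Gerstewitz, of Hiriart-Urruty and of Drummond and Svaiter form three nested classes, and that a class of quasidifferentiable functionals is strictly larger than all three. We give a short, self-contained proof of these relationships. Their two long constructions are replaced by two explicit formulas involving the Gerstewitz functional. The proof works for every proper closed convex cone with interior points in a normed space. It does not use completeness, reflexivity, pointedness, normality or interior points of the dual cone, and it determines exactly when each inclusion is strict.
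\end{abstract}

\noindent{\small\textbf{Mathematics subject classifications (MSC 2020):} 90C26, 90C29, 90C48}

\section{Introduction}

Scalarization turns a vector optimization problem into a real-valued one by composing the objective with a functional that reflects the ordering cone $K$ of the image space $Y$. Three common choices are the functional of Gerstewitz \cite{GW}, the oriented distance of Hiriart-Urruty \cite{HU}, and the support functionals of Gra\~na Drummond and Svaiter \cite{DS}. Each depends on a parameter. Varying it produces the classes $\Omega_{GW}$, $\Omega_{HU}$ and $\Omega_{DS}$.

Bouza, Quintana and Tammer \cite{BQT} compared these classes and introduced a fourth one, $\Omega_{QD}$, made up of differences of support functionals. For a closed, convex and pointed cone with nonempty interior in a Banach space, their main result is the chain
\begin{equation}\label{chain}
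\Omega_{GW}\subseteq\Omega_{HU}\subseteq\Omega_{DS}\subsetneq\Omega_{QD}.
\end{equation}
The first two inclusions, and the fact that they can be strict, are \cite[Corollary 4.12]{BQT}. The first of them is proved when $Y$ is reflexive or $K$ is normal \cite[Theorem 4.10]{BQT}. The last inclusion is \cite[Theorem 5.8]{BQT}, and it is shown to be strict when the dual cone has interior points \cite[Theorem 5.9]{BQT}.

We prove all of these assertions without the additional hypotheses. If $\Psi_r$ is the Gerstewitz functional with direction $r$, the two formulas that do the work are
\[
\|y\|_r=\max\Big\{\Psi_r(y),\ \Psi_r(-y),\ \frac{\|y\|}{\|r\|}\Big\}
\qquad\text{and}\qquad
\Psi=\min\Big\{\Psi_r,\ \frac12\Psi_r\Big\}.
\]
The first defines an equivalent norm whose oriented distance is $\Psi_r$, as one checks without any duality. The second defines an element of $\Omega_{QD}$ whose values at $r$ and $-r$ show that it is not convex.

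Several ingredients come from earlier work. The seminorm $\max\{\Psi_r(y),\Psi_r(-y)\}$ is the classical gauge of the order interval between $-r$ and $r$. It is the norm used for normal cones in \cite[Theorem 4.10]{BQT} and, according to that paper, similar arguments appear in two earlier works cited there. The reflexive case of the same theorem intersects an unbounded set with a ball in $Y^*$; our norm does this in $Y$. The middle inclusion in \eqref{chain} is essentially contained in a note of Svaiter \cite{S}, and Lemma \ref{dual} below is his, with a condensed form of his proof. The simplification offered here concerns the other two inclusions and the strictness assertions.

We write $(Y^*,\|\cdot\|_*)$ for the dual of a real normed space $(Y,\|\cdot\|)$ and $\pair{\cdot}{\cdot}$ for the pairing. For $G\subseteq Y^*$, $T\subseteq\R$ and $y\in Y$, we put
\[
\sigma_G(y):=\sup_{g^*\in G}\pair{g^*}{y},\qquad
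G^y:=\{g^*\in G:\pair{g^*}{y}=\sigma_G(y)\},
\]
and $TG:=\{tg^*:t\in T,\ g^*\in G\}$.

Section \ref{s2} collects definitions and elementary facts. Section \ref{s3} proves the middle inclusion. Section \ref{s4} proves the first one and decides when the first two are strict. Section \ref{s5} treats $\Omega_{QD}$ and ends with the complete statement, Corollary \ref{main}. Section \ref{s6} compares the proof with the original one.

\section{Preliminaries}\label{s2}

The following assumption is in force in the whole paper.

\begin{Assumption}\label{A}
$Y$ is a real normed space, and $K\subseteq Y$ is a closed convex cone with $\inte(K)\neq\emptyset$ and $K\neq Y$.
\end{Assumption}

A pointed cone in a nonzero space differs from $Y$, so this covers the setting of \cite{BQT}. The dual cone is $K^*:=\{y^*\in Y^*:\pair{y^*}{k}\geq0\text{ for all }k\in K\}$. It is convex and $w^*$-closed. Its nonzero elements are positive on $\inte(K)$, because a nonzero linear functional has no local minimum.

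Our only external tools are the Banach--Alaoglu theorem (closed balls of $Y^*$ are $w^*$-compact) and the Hahn--Banach theorem; see \cite[Chapter 3]{R}. For \eqref{chain}, we need the latter in the following form.

\begin{Lemma}\label{sep}
If the open ball with center $y$ and radius $\rho>0$ does not meet $-K$, then there is $y^*\in K^*$ with $\|y^*\|_*=1$ and $\pair{y^*}{y}\geq\rho$.
\end{Lemma}

\begin{proof}
Separation gives $y^*$ of norm one whose supremum over $-K$ is at most its infimum over the ball. The infimum is $\pair{y^*}{y}-\rho$. The supremum is finite and is taken over a cone, so it is $0$.
\end{proof}

Since $K$ is closed, it follows that
\begin{equation}\label{bipolar}
y\notin-K\iff\pair{y^*}{y}>0\text{ for some }y^*\in K^*.
\end{equation}

\begin{Definition}
A \emph{compact generator} of $K^*$ is a convex, $w^*$-compact set $G\subseteq Y^*$ with $0\notin G$ and $[0,\infty)G=K^*$.
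\end{Definition}

For such a set and $0\leq a\leq b$, the set $[a,b]G$ is $w^*$-compact, being a continuous image of $[a,b]\times G$. It is convex because $\alpha G+\beta G=(\alpha+\beta)G$ for $\alpha,\beta\geq0$. Its support functional is
\begin{equation}\label{thick}
\sigma_{[a,b]G}=\max\{a\sigma_G,\ b\sigma_G\}.
\end{equation}

\begin{Definition}[{\cite[Definition 4.3]{BQT}}]\leavevmode
\begin{enumerate}
\item $\Omega_{GW}$ consists of the functionals
\[
\Psi_r(y):=\min\{t\in\R:tr-y\in K\},\qquad r\in\inte(K).
\]
\item $\Omega_{HU}$ consists of the functionals
\[
\Psi_{\|\cdot\|'}(y):=d'(y,-K)-d'(y,Y\setminus-K),
\]
where $\|\cdot\|'$ is a norm equivalent to $\|\cdot\|$ and $d'$ is its distance.
\item $\Omega_{DS}$ consists of the functionals $\sigma_G$, where $G$ is a compact generator of $K^*$.
\end{enumerate}
\end{Definition}

The next properties are classical; compare \cite[Theorem 2.3.1]{GRTZ}.

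\begin{Lemma}\label{basic}
Let $r\in\inte(K)$. Then $\Psi_r$ is well defined and sublinear, $\Psi_r\leq c\|\cdot\|$ for some $c>0$, and
\[
-K=\{y\in Y:\Psi_r(y)\leq0\},\qquad \Psi_r(y+tr)=\Psi_r(y)+t\quad(y\in Y,\ t\in\R).
\]
In particular, $\Psi_r(\pm r)=\pm1$.
\end{Lemma}

\begin{proof}
Choose $c>0$ so that $K$ contains the closed ball with center $r$ and radius $1/c$. The closed set $\{t:tr-y\in K\}$ then contains $c\|y\|$, and it is stable under increasing $t$. It is bounded below by $\pair{y^*}{y}/\pair{y^*}{r}$ for any nonzero $y^*\in K^*$, and such a $y^*$ exists by \eqref{bipolar}. Thus the minimum exists, and $\Psi_r(y)\leq t$ if and only if $tr-y\in K$. This gives both identities. It also shows that the epigraph of $\Psi_r$ is a convex cone, so $\Psi_r$ is sublinear.
\end{proof}

\section{Generators of the dual cone and the oriented distance}\label{s3}

We begin by writing the oriented distance as a support functional. Assumption \ref{A} is unaffected by passing to an equivalent norm, so the formula applies to every element of $\Omega_{HU}$.

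\begin{Lemma}[{Svaiter, \cite[Proposition 4]{S}}]\label{dual}
If $S:=\{y^*\in K^*:\|y^*\|_*=1\}$, then $\Psi_{\|\cdot\|}=\sigma_S$.
\end{Lemma}

\begin{proof}
Let $y\notin-K$ and $\rho:=d(y,-K)>0$. For $y^*\in S$ and $z\in-K$ we have $\pair{y^*}{y}\leq\pair{y^*}{y-z}\leq\|y-z\|$. Hence $\sigma_S(y)\leq\rho$, and Lemma \ref{sep} gives equality.

Let $y\in-K$ and $\rho:=d(y,Y\setminus-K)$. Since $y+\rho u\in-K$ whenever $\|u\|<1$, every $y^*\in S$ satisfies $\pair{y^*}{y}+\rho\leq0$. Hence $\sigma_S(y)\leq-\rho$. For $z\notin-K$, the first case gives $0<\sigma_S(z)\leq\sigma_S(y)+\|z-y\|$. Taking the infimum over $z$ yields $\sigma_S(y)\geq-\rho$.
\end{proof}

\begin{Theorem}\label{HUDS}
$\Omega_{HU}\subseteq\Omega_{DS}$.
\end{Theorem}

\begin{proof}
It suffices to consider the given norm. Let $G$ be the $w^*$-closed convex hull of $S$, so that $\sigma_G=\sigma_S=\Psi_{\|\cdot\|}$. The set $G$ lies in the dual unit ball and is therefore $w^*$-compact. From $S\subseteq G\subseteq K^*$ we get $[0,\infty)G=K^*$. Finally, $0\notin G$ because $\Psi_{\|\cdot\|}$ is negative on $-\inte(K)$.
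\end{proof}

In \cite[Theorem 4.5]{BQT}, this inclusion comes from an axiomatic description of $\Omega_{DS}$; see also \cite[Theorem 3]{S}. We will not use that description, but it has a short proof as well.

\begin{Proposition}
Let $\Psi:Y\to\R$ be continuous and sublinear with $\{y:\Psi(y)<0\}=-\inte(K)$. Then $G:=\{y^*\in Y^*:y^*\leq\Psi\}$ is a compact generator of $K^*$ and $\Psi=\sigma_G$.
\end{Proposition}

\begin{proof}
The convex set $G$ is $w^*$-compact by Banach--Alaoglu, and $\Psi=\sigma_G$ by Hahn--Banach. Its elements are positive on $\inte(K)$, which is dense in $K$, so $G\subseteq K^*\setminus\{0\}$. If $y^*\in K^*\setminus\{0\}$, then $\ker y^*$ misses $-\inte(K)$, so $\Psi\geq0$ on $\ker y^*$. By Hahn--Banach, the zero functional on $\ker y^*$ extends to some $g^*\in G$. Then $g^*=ty^*$, and $t>0$ since both functionals are positive on $\inte(K)$.
\end{proof}

\section{Relationships among the three sublinear classes}\label{s4}

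The idea for the first inclusion is to choose a norm in which $\Psi_r$ is $1$-Lipschitz and $r$ has length one. Moving parallel to $r$ is then a shortest way to reach any level of $\Psi_r$.

\begin{Theorem}\label{GWHU}
For every $r\in\inte(K)$, the formula
\[
\|y\|_r:=\max\Big\{\Psi_r(y),\ \Psi_r(-y),\ \frac{\|y\|}{\|r\|}\Big\}
\]
defines a norm equivalent to $\|\cdot\|$, and $\Psi_{\|\cdot\|_r}=\Psi_r$. Hence $\Omega_{GW}\subseteq\Omega_{HU}$.
\end{Theorem}

\begin{proof}
By Lemma \ref{basic}, the function $\|\cdot\|_r$ is even and sublinear, and it lies between two positive multiples of $\|\cdot\|$. So it is an equivalent norm. Moreover, $\|r\|_r=1$, and subadditivity gives $|\Psi_r(y)-\Psi_r(z)|\leq\|y-z\|_r$. For its distance $d_r$ and every nonempty $J\subseteq\R$, we obtain
\[
d_r\big(y,\Psi_r^{-1}(J)\big)=\inf_{t\in J}|t-\Psi_r(y)|.
\]
Indeed, ``$\geq$'' is the Lipschitz estimate, and ``$\leq$'' holds because $\Psi_r$ takes the value $t$ at $y+(t-\Psi_r(y))r$. The preimages of $(-\infty,0]$ and $(0,\infty)$ are $-K$ and its complement. Therefore
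\[
\Psi_{\|\cdot\|_r}(y)=\max\{\Psi_r(y),0\}-\max\{-\Psi_r(y),0\}=\Psi_r(y).\qedhere
\]
\end{proof}

By Theorems \ref{GWHU} and \ref{HUDS}, for each $r\in\inte(K)$ there is a compact generator $B$ of $K^*$ with
\begin{equation}\label{base}
\Psi_r=\sigma_B,\qquad\pair{b^*}{r}=1\quad\text{for all }b^*\in B.
\end{equation}
The second equality follows from the first, since $\pair{b^*}{\pm r}\leq\Psi_r(\pm r)=\pm1$. We can now decide when the two inclusions are strict.

\begin{Proposition}\label{strict}\leavevmode
\begin{enumerate}
\item For every $r\in\inte(K)$, the functional $\Phi:=\max\{\Psi_r,2\Psi_r\}$ belongs to $\Omega_{DS}\setminus\Omega_{HU}$.
\item $\Omega_{GW}=\Omega_{HU}$ if and only if $K$ is a half-space.
\end{enumerate}
\end{Proposition}

\begin{proof}
(i) By \eqref{thick} and \eqref{base}, $\Phi$ is the support functional of the compact generator $[1,2]B$. Suppose that $\Phi=\Psi_{\|\cdot\|'}$. Since $0\in-K$, we have $2\Psi_r\leq\Phi\leq\|\cdot\|'$. Every $z\notin-K$ thus satisfies
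\[
\|z+r\|'\geq2\Psi_r(z+r)=2\Psi_r(z)+2>2.
\]
This gives $\Psi_{\|\cdot\|'}(-r)\leq-2$, whereas $\Phi(-r)=-1$.

(ii) If $K$ is a half-space, then $K^*$ is a ray. By Lemma \ref{dual}, each element of $\Omega_{HU}$ is then a nonzero linear functional $y^*$ with $K=\{y:\pair{y^*}{y}\geq0\}$. It equals $\Psi_r$ for any $r$ with $\pair{y^*}{r}=1$.

If $K$ is not a half-space, then $K^*$ is not a ray, by \eqref{bipolar}. Since its nonzero elements are positive on $\inte(K)$, it contains two linearly independent elements $y_1^*,y_2^*$. Choose $v\in Y$ with $\pair{y_1^*}{v}=1$ and $\pair{y_2^*}{v}=-1$. The set $\{u+tv:\|u\|<1,\ |t|\leq1\}$ is open, bounded, convex and symmetric. So it is the open unit ball of an equivalent norm $\|\cdot\|'$, whose dual norm is
\[
\|y^*\|_*'=\|y^*\|_*+|\pair{y^*}{v}|.
\]
In particular, $\|y_1^*+y_2^*\|_*'<\|y_1^*\|_*'+\|y_2^*\|_*'$. Suppose that $\Psi_{\|\cdot\|'}=\Psi_r$ for some $r$. By Lemma \ref{dual}, every $y^*\in K^*$ with $\|y^*\|_*'=1$ satisfies $\pair{y^*}{\pm r}\leq\pm1$. Hence $\|\cdot\|_*'$ agrees on $K^*$ with the additive function $\pair{\cdot}{r}$, a contradiction.
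\end{proof}

\section{The larger class of quasidifferentiable scalarizations}\label{s5}

We recall the definition of the fourth class, with the set relations written out.

\begin{Definition}[{\cite[Definition 5.6]{BQT}}]\label{pairdef}
Two nonempty, convex, $w^*$-compact sets $G,H\subseteq Y^*$ form a \emph{scalarization pair} $[G,H]$ if
\begin{enumerate}
\item $G^y\subseteq H^y+K^*$ and $H^y\subseteq G^y-K^*$ for every $y\in Y$;
\item $G\cap H=\emptyset$;
\item $H\subseteq G-\{y^*\in Y^*:\pair{y^*}{y}>0\}$ for every $y\notin-K$.
\end{enumerate}
The class $\Omega_{QD}$ consists of the differences $\sigma_G-\sigma_H$ for these pairs.
\end{Definition}

One family of pairs gives both the last inclusion and its strictness.

\begin{Lemma}\label{pairs}
Let $G$ be a compact generator of $K^*$, let $0\leq\lambda<1$, and put $H:=[0,\lambda]G$. If $G\cap H=\emptyset$, then $[G,H]$ is a scalarization pair.
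\end{Lemma}

\begin{proof}
We saw in Section \ref{s2} that $H$ is convex and $w^*$-compact, so only (i) and (iii) need to be checked. Fix $y\in Y$. The face $G^y$ is nonempty by compactness. Maximizing $t\pair{g^*}{y}$ first over $g^*\in G$ and then over $t$ shows that $H^y=TG^y$, where $T\neq\emptyset$ is the set of maximizers of $t\mapsto t\sigma_G(y)$ on $[0,\lambda]$. Since $g^*-tg^*\in K^*$ for all $g^*\in G^y$ and $t\in T$, both inclusions in (i) hold.

If $y\notin-K$, then $\sigma_G(y)>0$ by \eqref{bipolar}. For $g^*\in G^y$ and any $h^*\in H$, we get $\pair{g^*-h^*}{y}\geq(1-\lambda)\sigma_G(y)>0$. This is (iii).
\end{proof}

\begin{Theorem}\label{DSQD}
$\Omega_{DS}\subseteq\Omega_{QD}$. Moreover, for every $r\in\inte(K)$, the functional $\Psi:=\min\{\Psi_r,\frac12\Psi_r\}$ belongs to $\Omega_{QD}\setminus\Omega_{DS}$.
\end{Theorem}

\begin{proof}
Taking $\lambda=0$ in Lemma \ref{pairs} gives the inclusion. Next, take $B$ as in \eqref{base} and $H:=[0,\frac12]B$. These sets are disjoint, since $\pair{\cdot}{r}$ equals $1$ on $B$ and is at most $\frac12$ on $H$. By Lemma \ref{pairs} and \eqref{thick}, the class $\Omega_{QD}$ contains
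\[
\sigma_B-\sigma_H=\Psi_r-\max\{0,\tfrac12\Psi_r\}=\Psi.
\]
Finally, $\Psi(r)+\Psi(-r)=\frac12-1<0=2\Psi(0)$. So $\Psi$ is not convex, and it cannot be a support functional.
\end{proof}

Theorems \ref{HUDS}, \ref{GWHU} and \ref{DSQD}, together with Proposition \ref{strict}, give the complete result.

\begin{Corollary}\label{main}
Let $Y$ be a real normed space and let $K\neq Y$ be a closed convex cone with nonempty interior. Then
\[
\Omega_{GW}\subseteq\Omega_{HU}\subsetneq\Omega_{DS}\subsetneq\Omega_{QD},
\]
and the first inclusion is strict if and only if $K$ is not a half-space. For a pointed cone $K$, this is the case exactly when $\dim Y\geq2$.
\end{Corollary}

\section{Conclusions}\label{s6}

The argument differs from that of \cite{BQT} in three respects.

\begin{itemize}
\item The inclusion $\Omega_{GW}\subseteq\Omega_{HU}$ follows from one explicit norm and the definition of distance. The original proof first computes the subdifferential of the oriented distance and then uses separate constructions for reflexive spaces and normal cones. Neither hypothesis is needed.

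\item The classes $\Omega_{DS}$ and $\Omega_{QD}$ are separated by halving the positive values of $\Psi_r$. The original example is built from an order interval in $Y^*$ and a closed convex hull of faces, and its nonconvexity is proved through five claims. Here two function values suffice, and $K^*$ may have empty interior.

\item The strictness of the first two inclusions, treated in \cite{BQT} by an example in the plane, is decided for every cone satisfying Assumption \ref{A}.
\end{itemize}

\begin{thebibliography}{9}

\bibitem{BQT} G.~Bouza, E.~Quintana and C.~Tammer, A unified characterization of nonlinear scalarizing functionals in optimization, \emph{Vietnam J. Math.} 47 (2019), 683--713. Statement numbers refer to arXiv:2107.12091.

\bibitem{GW} C.~Gerth and P.~Weidner, Nonconvex separation theorems and some applications in vector optimization, \emph{J. Optim. Theory Appl.} 67 (1990), 297--320.

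\bibitem{GRTZ} A.~G\"opfert, H.~Riahi, C.~Tammer and C.~Z\u{a}linescu, \emph{Variational Methods in Partially Ordered Spaces}, Springer, New York, 2003.

\bibitem{DS} L.~M.~Gra\~na Drummond and B.~F.~Svaiter, A steepest descent method for vector optimization, \emph{J. Comput. Appl. Math.} 175 (2005), 395--414.

\bibitem{HU} J.-B.~Hiriart-Urruty, Tangent cones, generalized gradients and mathematical programming in Banach spaces, \emph{Math. Oper. Res.} 4 (1979), 79--97.

\bibitem{R} W.~Rudin, \emph{Functional Analysis}, 2nd ed., McGraw-Hill, New York, 1991.

\bibitem{S} B.~F.~Svaiter, Gauge functions for convex cones, arXiv:1106.3342, 2011.

\end{thebibliography}

\end{document}
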